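# THE SHARP ORDER OF SMOOTHNESS IN THE OPTIMAL CONTROL OF QUASILINEAR MAXWELL EQUATIONS OF PARABOLIC TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothness of the control-to-state mapping is studied for a quasilinear parabolic Maxwell equation. The mapping is shown to be continuously Fréchet differentiable. If the differential reluctivity is Lipschitz continuous, the derivative is Hölder continuous with exponent $c\kappa^{-1/2}$, where $\kappa$ is the ellipticity ratio. This order is sharp. For a zero initial state and any smooth homogeneous saturating material with a large ratio $K$ of saturated to initial reluctivity, the derivative is not Hölder continuous with exponent $CK^{-1/2}$ on any ball of $L^q$-controls, $2\le q<5$. For generic targets, a functional with distributed tracking then has no second derivative at a generic control, even along one fixed smooth direction. The bound 5 cannot be raised.

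2020 *Mathematics Subject Classification.* Primary: 49K20, 35K59; Secondary: 35Q61, 35B65.

*Key words and phrases.* Evolution Maxwell equations, optimal control, control-to-state mapping, higher integrability, self-similar solution, laminates.

## 1. Introduction

We investigate how smoothly the solution of the eddy current model

$$
\begin{cases}
\sigma\,\partial_t\mathbf y+\operatorname{curl}\big(\nu(x,|\operatorname{curl}\mathbf y|)\operatorname{curl}\mathbf y\big)=\mathbf f&\text{in }Q:=\Omega\times(0,T),\\
\mathbf y\times\mathbf n=\mathbf 0&\text{on }\partial\Omega\times(0,T),\\
\mathbf y(0)=\mathbf y_0&\text{in }\Omega
\end{cases}\tag{1.1}
$$

depends on the divergence free current $\mathbf f$. The domain $\Omega\subset\mathbb R^3$ is bounded, simply connected and Lipschitz, with connected boundary, and $\sigma>0$ is constant. In a ferromagnetic material, the reluctivity $\nu$ has a small value $\nu_1$ at zero field and approaches the vacuum value $\nu_0$ in saturation. The contrast $K=\nu_0/\nu_1$ is the relative initial permeability.

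Nicaise and Tröltzsch [17], extending the stationary theory of Yousept [21], proved that the control-to-state mapping $G:\mathbf f\mapsto\mathbf y$ is weakly Gâteaux differentiable with values in the energy space. From this they derived first-order optimality conditions. Second-order conditions and Newton-type methods in their usual form need two derivatives, and the standard analysis of gradient methods needs a Lipschitz gradient. Second-order theories are available for quasilinear parabolic equations whose coefficient depends on the state rather than on its derivatives, see [4], [5].

We determine how far the differentiability result of [17] can be improved. Under the same assumptions, $G$ is continuously Fréchet differentiable. If the Jacobian of the material law is Lipschitz continuous and has ellipticity ratio $\kappa$, then $G'$ is Hölder continuous with exponent $c_\Omega\kappa^{-1/2}$ (Theorem 2.3). This part follows a known pattern: higher integrability in the sense of Meyers [15] yields differentiability, cf. [20].

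The main novelty is a matching obstruction (Theorem 4.4 and Corollary 4.5). Suppose that $\mathbf y_0=\mathbf 0$ and that, in some ball, the material law is homogeneous, of class $C^2$, and saturates together with its derivative. There is an absolute constant $C_*$ such that, if $K\ge C_*^2$ and $2\le q<5$, then $G'$ is not Hölder continuous with exponent $C_*K^{-1/2}$ on any ball of $L^q$-controls. After an arbitrarily small smooth change of the target, a functional with distributed tracking shows the same defect at a generic control, along one fixed smooth direction. No special design of the $|\mathbf B|$-$|\mathbf H|$ curve is needed. For a standard rational curve, the best exponent is of exact order $K^{-1/2}$. For $q>5$, smooth domains and smooth homogeneous laws, $G$ is of class $C^\infty$ near zero.

The obstruction comes from concentrating solutions of the linearized equation. Linear eddy current systems have Hölder continuous solutions if the scalar coefficient is independent of time [9] or continuous in time [11]. For parabolic equations with complex coefficients, Mooney [16] constructed self-similar solutions that are barely better than the energy class. These were applied to maximal regularity in [3]. Auscher, Egert and Kosmala [2] recently treated one space dimension, and their solutions can be read as planar Maxwell fields with a nonsymmetric matrix coefficient. Like these authors, we join explicit inner and outer profiles through a transition layer. The use of laminates to reach isotropic coefficients has a precedent in Faraco's work [8] on planar elliptic equations.

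Those examples do not apply to (1.1), because the coefficient must be the Jacobian of the *given* law along a state whose control is small. We first construct a collapsing current shell with a linear relation between concentration rate and ellipticity. We then realize its coefficient approximately by layers of saturated and unsaturated material. Along the way, we obtain the sharp order of the Meyers exponent for Maxwell systems with a two-valued scalar coefficient (Theorem 3.6).

## 2. Differentiability of the control-to-state mapping

We set $\mathcal F(x,\mathbf s)=\nu(x,|\mathbf s|)\mathbf s$ and write $\mathcal F'$ for the Jacobian with respect to $\mathbf s$.

**Assumption 2.1** (cf. [17]). The function $\nu$ is measurable in $x$. There are constants $0<\underline\nu<\nu_0\le\overline\nu$ such that the following holds for a.a. $x\in\Omega$. The values $\nu(x,s)$ and all difference quotients of $s\mapsto\nu(x,s)s$ belong to $[\underline\nu,\overline\nu]$, we have $\nu(x,s)\to\nu_0$ as $s\to\infty$, and $\mathcal F(x,\cdot)$ is continuously differentiable.

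By a *coefficient* we mean a measurable field of real symmetric matrices with eigenvalues in $[\underline\nu,\overline\nu]$. In particular, $\mathcal F'(\cdot,\operatorname{curl}\mathbf y)$ is a coefficient. We put $\kappa=\overline\nu/\underline\nu$ and use the spaces

$$
\begin{aligned}
&\mathcal H=\{\mathbf y\in\mathbf L^2(\Omega):\operatorname{div}\mathbf y=0\},\qquad \mathbf V=\mathbf H_0(\operatorname{curl},\Omega)\cap\mathcal H,\\
&\mathbf W(0,T)=\{\mathbf y\in L^2(0,T;\mathbf V):\partial_t\mathbf y\in L^2(0,T;\mathbf V')\},\\
&\mathbf U_q=\mathbf L^q(Q)\cap L^2(0,T;\mathcal H),\qquad 2\le q<\infty .
\end{aligned}
$$

The space $\mathbf U_q$ carries the norm of $\mathbf L^q(Q)$. The inner product and norm of $\mathbf L^2(Q)$ are $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$, while $\|\cdot\|$ is the spatial $L^2$-norm. The symbol $\lesssim$ hides a positive constant. For complex vectors, the dot product is bilinear.

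For $\mathbf y_0\in\mathcal H$, the mapping $G:\mathbf U_2\to\mathbf W(0,T)$ is well defined and Lipschitz continuous [17, Corollary 2.9 and Theorem 2.11]. Given a coefficient $a$ and $\mathbf h\in\mathbf U_2$, let $S_a\mathbf h=\mathbf z\in\mathbf W(0,T)$ be the weak solution of

$$
\sigma\partial_t\mathbf z+\operatorname{curl}(a\operatorname{curl}\mathbf z)=\mathbf h,\qquad \mathbf z(0)=\mathbf 0. \tag{2.1}
$$

By the Helmholtz decomposition, all fields in $\mathbf H_0(\operatorname{curl},\Omega)$ are admissible test functions.

**Lemma 2.2.** *There is $c_\Omega\in(0,1/8]$, depending only on $\Omega$, such that with $\alpha_0=c_\Omega\kappa^{-1/2}$ and $p=2/(1-\alpha_0)$,*

$$\|\operatorname{curl}S_a\mathbf h\|_{\mathbf L^p(Q)}\lesssim\|\mathbf h\|_Q$$

*holds uniformly for all coefficients $a$.*

*Proof.* We use a Cayley transform, as in the theory of the Beltrami equation [1]. Let $m=(\underline\nu\,\overline\nu)^{1/2}$. For $\mathbf N\in\mathbf L^2(Q)$, let $\mathbf v\in\mathbf W(0,T)$ solve $\sigma\partial_t\mathbf v+m\operatorname{curl}\operatorname{curl}\mathbf v=\operatorname{curl}\mathbf N$ with $\mathbf v(0)=\mathbf 0$. Set $\mathcal C\mathbf N=2m\operatorname{curl}\mathbf v-\mathbf N$. The energy identity gives

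$$\|\mathcal C\mathbf N\|_Q^2-\|\mathbf N\|_Q^2=-2m\sigma\|\mathbf v(T)\|^2\le0 .$$

Moreover, $m\operatorname{curl}\mathbf v=m\mathcal A(\sigma\partial_t+m\mathcal A)^{-1}\mathbb P\mathbf N$. Here $\mathbb P$ is the Helmholtz projection onto the divergence free fields with zero normal trace, and $\mathcal A=\operatorname{curl}\operatorname{curl}$ is the Hodge–Stokes operator on that space.

For exponents in $[3/2,3]$, the projection $\mathbb P$ is bounded and $\mathcal A$ has a bounded holomorphic functional calculus of angle less than $\pi/2$ [14, Theorems 4.3 and 7.1, Corollary 8.2]. This implies maximal parabolic regularity on the half-line [7]. Hence the norm of $\mathcal C$ in $\mathbf L^{8/3}(Q)$ is at most some $\Lambda\ge e$. By rescaling time, $\Lambda$ depends only on $\Omega$.

Put $\theta=\kappa^{-1/2}/(2\ln\Lambda)$ and $\alpha_0=\theta/4$. By the Riesz–Thorin theorem, the norm of $\mathcal C$ in $\mathbf L^p(Q)$ is at most $\Lambda^\theta=\exp(\kappa^{-1/2}/2)$.

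Next, let $\mathbf B_0=\operatorname{curl}S_{mI}\mathbf h$. By Hilbert space regularity, $\mathbf B_0$ is bounded by $\|\mathbf h\|_Q$ in $L^\infty(0,T;\mathbf L^2)$ and in $L^2(0,T;\mathbf H(\operatorname{curl}))$. It is divergence free with zero normal trace, so [6] bounds it in $L^2(0,T;\mathbf H^{1/2})\subset L^2(0,T;\mathbf L^3)$. Interpolation gives $\|\mathbf B_0\|_{\mathbf L^{8/3}(Q)}\lesssim\|\mathbf h\|_Q$.

Finally, the field $\mathbf P=(mI+a)\operatorname{curl}S_a\mathbf h$ satisfies

$$\mathbf P=2m\mathbf B_0+\mathcal C(k\mathbf P),\qquad k=(mI-a)(mI+a)^{-1},\qquad |k|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\exp(-\kappa^{-1/2}).$$

The right-hand side is a contraction both in $\mathbf L^2(Q)$ and in $\mathbf L^p(Q)$. The two fixed points coincide, and the estimate follows. □

**Theorem 2.3.** *Under Assumption 2.1, $G:\mathbf U_2\to\mathbf W(0,T)$ is continuously Fréchet differentiable, and $G'(\mathbf f)=S_{a_{\mathbf f}}$ with $a_{\mathbf f}=\mathcal F'(\cdot,\operatorname{curl}G(\mathbf f))$. If $\mathcal F'(x,\cdot)$ is Lipschitz continuous, uniformly in $x$, then*

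$$\|G'(\mathbf f)-G'(\mathbf g)\|_{\mathcal L(\mathbf U_2,\mathbf W(0,T))}\lesssim\|\mathbf f-\mathbf g\|_Q^{\alpha_0},\qquad \alpha_0=c_\Omega\kappa^{-1/2}.$$

*Proof.* For two coefficients, the energy estimate, Hölder's inequality and Lemma 2.2 give

$$\|(S_a-S_{\tilde a})\mathbf h\|_{\mathbf W(0,T)}\lesssim\|(a-\tilde a)\operatorname{curl}S_a\mathbf h\|_Q\lesssim\|a-\tilde a\|_{L^{2/\alpha_0}(Q)}\|\mathbf h\|_Q. \tag{2.2}$$

We have $G(\mathbf f+\mathbf h)-G(\mathbf f)=S_{\bar a}\mathbf h$, where $\bar a$ is the mean of $\mathcal F'$ over the segment from $\operatorname{curl}G(\mathbf f)$ to $\operatorname{curl}G(\mathbf f+\mathbf h)$. As $\mathbf h\to\mathbf 0$, both $\bar a$ and $a_{\mathbf f+\mathbf h}$ stay bounded and tend to $a_{\mathbf f}$ in measure. So (2.2) proves the first claim. In the Lipschitz case, $|a_{\mathbf f}-a_{\mathbf g}|^{2/\alpha_0}\lesssim|\operatorname{curl}(G(\mathbf f)-G(\mathbf g))|^2$, and (2.2) proves the second. □

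## 3. Concentration in the linear Maxwell evolution system

### 3.1. A collapsing current shell

The profile below is an almost uniform field inside a sphere. Outside a larger sphere, it is close to a dipole field at moderate distances. The curl is concentrated in the shell between the two spheres.

**Lemma 3.1.** *There is an absolute constant $c_0>0$ with the following property. For every $\delta\in(0,1/4]$, there are bounded, locally Lipschitz fields $\mathbf Z\not\equiv\mathbf 0$ and $\mathbf H$ on $\mathbb R^3$ such that $\operatorname{div}\mathbf Z=0$, the field $\mathbf B=\operatorname{curl}\mathbf Z$ is bounded, and almost everywhere*

$$(\tfrac32-\delta)\mathbf Z+(x\cdot\nabla)\mathbf Z+\operatorname{curl}\mathbf H=\mathbf 0, \tag{3.1}$$

$$\mathbf B\cdot\mathbf H\ge c_0\delta\,(|\mathbf B|^2+|\mathbf H|^2). \tag{3.2}$$

*Proof.* Let $\gamma=\frac12+\delta$ and $\beta=c_1\delta$, where $c_1\in(0,1/2]$ will be fixed in Step 4. The constants $c,C$ in this proof are positive and independent of $\delta$ and $c_1$.

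*Step 1: Reduction to a plane curve.* Put $r=|x|$, $\mathbf e_r=x/r$ and $Y=x_3/r$. For functions $u_i$ of $r$, write

$$[u_1,u_2,u_3]=u_1Y\mathbf e_r+u_2\nabla Y+u_3\,\mathbf e_r\times\nabla Y.$$

Since $\mathbf e_r\times\nabla Y=r^{-2}x\times\mathbf e_3$, the field $[0,0,u_3]$ is divergence free. Direct differentiation gives

$$
\begin{aligned}
\operatorname{curl}[u_1,u_2,u_3]&=[-2u_3/r^2,\,-u_3',\,u_2'-u_1],\\
(x\cdot\nabla)[u_1,u_2,u_3]&=[ru_1',\,ru_2'-u_2,\,ru_3'-u_3],\\
[u_1,u_2,u_3]\cdot[v_1,v_2,v_3]&=Y^2u_1v_1+r^{-2}(1-Y^2)(u_2v_2+u_3v_3).
\end{aligned}\tag{3.3}
$$

For a piecewise smooth $C^1$-curve $\Phi=(\Phi_1,\Phi_2):(0,\infty)\to\mathbb R^2$, define

$$\Psi=r\Phi'-\gamma\Phi,\qquad b=(\Phi_1'',\ \Phi_2''-2\Phi_2/r^2),$$

$$\mathbf Z=\operatorname{curl}[0,0,\Phi_2]+[0,0,\Phi_1'],\qquad \mathbf H=-[0,\Psi_1,\Psi_2]-2\beta\nabla(\Phi_1Y).$$

By (3.3), $(2-\gamma)\mathbf Z+(x\cdot\nabla)\mathbf Z=\operatorname{curl}[0,\Psi_1,\Psi_2]$, which is (3.1). Furthermore,

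$$\mathbf B=-[2\Phi_1'/r^2,\,b_1,\,b_2],\qquad \mathbf H=-[2\beta\Phi_1',\,\Psi_1+2\beta\Phi_1,\,\Psi_2]. \tag{3.4}$$

*Step 2: Interior and exterior.* For $r\le1$, take $\Phi_1=0$ and $\Phi_2=(r^2+\beta r^4)/(1+\beta)$. Then

$$b=\frac{10\beta}{2-\gamma+(4-\gamma)\beta r^2}\,\Psi,\qquad \Phi(1)=(0,1),\qquad\Psi(1)=(0,v_-), \tag{3.5}$$

where $v_-=2-\gamma+2\beta/(1+\beta)$.

For $r\ge r_1$, with $r_1>1$ determined in Step 3, take $\Phi_1=0$. Let $\Phi_2$ be the multiple of $r^{-1}(r_1^2+\beta r^2)^{(1+\gamma)/2}$ with $\Phi_2(r_1)=r_1^\gamma$. Writing $k=\beta r^2/(r_1^2+\beta r^2)$, we find

$$\Psi_2=-(1+\gamma)(1-k)\Phi_2,\qquad r^2b_2=-(1+\gamma)k\big(1+(1-\gamma)k\big)\Phi_2.$$

Therefore

$$b=\beta r_1^{-2}\big(1+(1-\gamma)k\big)\Psi,\qquad \Phi(r_1)=r_1^\gamma(0,1),\qquad\Psi(r_1)=r_1^\gamma(0,-v_+), \tag{3.6}$$

where $v_+=(1+\gamma)/(1+\beta)$. Notice that $v_-\ge1$ and $v_+-v_-\ge2\delta-4\beta\ge0$.

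*Step 3: The shell.* We write $\Phi(r)=r^\gamma\phi(\ln r)$ and use a dot for derivatives of $\phi$. With $E(\phi)=\gamma(1-\gamma)\phi_1^2+(2-\gamma)(1+\gamma)\phi_2^2$, we have

$$\Psi=r^\gamma\dot\phi,\qquad r^{2-\gamma}b=\ddot\phi+2\delta\dot\phi-\tfrac12\nabla E(\phi).$$

Hence

$$r^{2-2\gamma}\,b\cdot\Psi=\tfrac12\big(|\dot\phi|^2-E(\phi)\big)^{\textstyle\cdot}+2\delta|\dot\phi|^2. \tag{3.7}$$

Consider the regular loop

$$\Gamma(\theta)=(\sin^2\theta\cos\theta,\ 1+\sin\theta),\qquad0\le\theta\le\pi.$$

It leaves the point $(0,1)$ with tangent $(0,1)$ and returns with tangent $(0,-1)$. Along it, $E(\Gamma)\ge E(0,1)$. Let $v(\theta)$ be affine with $v(0)=v_-$ and $v(\pi)=v_+$. We take $\phi=\Gamma(\theta)$, where

$$\dot\theta=\frac{\big(E(\Gamma(\theta))-E(0,1)+v(\theta)^2\big)^{1/2}}{|\Gamma'(\theta)|},\qquad\theta(0)=0.$$

Define $r_1$ by $\theta(\ln r_1)=\pi$. By (3.5) and (3.6), the resulting curve $\Phi$ is of class $C^1$ on $(0,\infty)$. Since $c\le\dot\theta\le C$ and $|\ddot\theta|\le C$, we have $r_1\le C$, and $|\Phi|+|\Psi|+|b|\le C$ on $(1,r_1)$. Moreover, $|\dot\phi|\ge1$, and $|\dot\phi|^2-E(\phi)=v(\theta)^2-E(0,1)$ is nondecreasing. Thus (3.7) yields $b\cdot\Psi\ge c\delta$ on $(1,r_1)$.

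*Step 4: Conclusion.* Put $\tilde\Psi=\Psi+(2\beta\Phi_1,0)$. In the shell, $b\cdot\tilde\Psi\ge c\delta-C\beta$. We fix $c_1$ so small that this is at least $c\delta/2$. Outside the shell, $\tilde\Psi=\Psi$, and $b$ is a multiple of $\Psi$ with a factor in $[c\beta,10\beta]$. Therefore

$$b\cdot\tilde\Psi\ge c\beta(|b|^2+|\tilde\Psi|^2)\quad\text{a.e. on }(0,\infty).$$

The first entries in (3.4) vanish outside the shell. Inside it, the first entry of $\mathbf H$ is $\beta r^2$ times that of $\mathbf B$. The last formula in (3.3) now gives (3.2). Near the origin the fields are polynomials, and at infinity $\mathbf Z$, $\mathbf B$ and $\mathbf H$ decay. □

### 3.2. Realization of the coefficient

From now on, we use the parameters

$$\varepsilon=K^{-1/2},\qquad \delta=2\varepsilon/c_0,\qquad C_*=16/c_0,\qquad \alpha_*=C_*K^{-1/2}=8\delta, \tag{3.8}$$

and assume $K\ge C_*^2$, that is, $\alpha_*\le1$. Dividing the equation by $(\nu_0\nu_1)^{1/2}$ and rescaling time, we may assume $\sigma=1$, $\nu_1=\varepsilon$ and $\nu_0=\varepsilon^{-1}$. In this section, $[\underline\nu,\overline\nu]$ is any compact interval of positive numbers that contains $\varepsilon$ and $\varepsilon^{-1}$.

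For $\vartheta\in[0,1]$ and a unit vector $\mathbf d$, set

$$m_+=\vartheta\varepsilon^{-1}+(1-\vartheta)\varepsilon,\qquad m_-=\big(\vartheta\varepsilon+(1-\vartheta)\varepsilon^{-1}\big)^{-1},$$

$$A(\vartheta,\mathbf d)=m_+\,\mathbf d\otimes\mathbf d+m_-(I-\mathbf d\otimes\mathbf d).$$

We call these matrices *laminates*.

**Lemma 3.2.** *If $\mathbf B\cdot\mathbf H\ge2\varepsilon(|\mathbf B|^2+|\mathbf H|^2)$, then $\mathbf H=A\mathbf B$ for some laminate $A$. It can be chosen as a Borel function of $(\mathbf B,\mathbf H)$.*

*Proof.* The function $g(\vartheta)=(\mathbf H-m_+\mathbf B)\cdot(\mathbf H-m_-\mathbf B)$ satisfies $g(0)\ge0$. At $\vartheta=1/2$ we have $m_+m_-=1$ and $m_+\ge1/(2\varepsilon)$, so $g(1/2)\le0$. Let $\vartheta$ be the smallest zero of $g$. If $\mathbf H=m_-\mathbf B$, choose $\mathbf d\perp\mathbf B$ by a fixed Borel rule.

Otherwise, let $\mathbf d$ be the direction of $\mathbf H-m_-\mathbf B$. Then $\mathbf H$ and $m_-\mathbf B$ have the same component orthogonal to $\mathbf d$, and $g(\vartheta)=0$ gives $\mathbf H\cdot\mathbf d=m_+\mathbf B\cdot\mathbf d$. □

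Let $\mathbf X$ be the Hilbert space of complex divergence free fields on $\mathbb R^3$ with $\|e^{-|x|}\mathbf u\|<\infty$. By Lions' theorem in weighted spaces, the equation

$$\partial_t\mathbf z+\operatorname{curl}(a\operatorname{curl}\mathbf z)=\mathbf 0 \tag{3.9}$$

has a unique solution $\mathbf z\in C([t_1,t_2];\mathbf X)$ with $e^{-|x|}\operatorname{curl}\mathbf z\in\mathbf L^2$ for each initial value in $\mathbf X$. Testing with $\chi^2\bar{\mathbf z}$ gives

$$\|\chi\mathbf z(t)\|^2+\underline\nu\int_s^t\|\chi\operatorname{curl}\mathbf z\|^2\le\|\chi\mathbf z(s)\|^2+C\int_s^t\big\||\nabla\chi|\,\mathbf z\big\|^2 \tag{3.10}$$

for $\chi=e^{-|x|}$ and for compactly supported Lipschitz functions $\chi$. In the latter case, (3.9) is needed only where $\chi\ne0$.

For a coefficient on the strip $\Sigma=\mathbb R^3\times(-4,-1)$, we define

$$M_a:\mathbf X\to\mathbf X,\qquad (M_a\mathbf u)(x)=\mathbf z(x/2,-1),$$

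where $\mathbf z$ solves (3.9) with $\mathbf z(-4)=\mathbf u$. Eigenvalues of $M_a$ measure the growth of a solution from one parabolic scale to the next.

**Lemma 3.3.** *Each $M_a$ is compact. Moreover, $M_{a_j}\to M_a$ in operator norm in both of the following cases.*

(i) *$a_j\to a$ almost everywhere.*

(ii) *There are finitely many disjoint open boxes $D_i\Subset\Sigma$ such that $a=A(\vartheta_i,\mathbf d_i)$ in $D_i$ and $a=\varepsilon I$ elsewhere. The coefficient $a_j$ equals $\varepsilon^{-1}I$ at those points of $D_i$ where the fractional part of $jx\cdot\mathbf d_i$ lies in $(0,\vartheta_i)$, and equals $\varepsilon I$ elsewhere.*

*Proof.* We claim that $\mathbf u_j\rightharpoonup\mathbf u$ in $\mathbf X$ implies $M_{a_j}\mathbf u_j\to M_a\mathbf u$ strongly. With $a_j=a$, this gives compactness. Applied to unit vectors that nearly attain $\|M_{a_j}-M_a\|$, it gives norm convergence. It suffices to prove the claim along a subsequence.

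Let $\mathbf z_j$ be the corresponding solutions, and put $\mathbf B_j=\operatorname{curl}\mathbf z_j$ and $\mathbf H_j=a_j\mathbf B_j$. By (3.10), we may assume that $\mathbf z_j,\mathbf B_j,\mathbf H_j$ converge weakly to $\mathbf z,\mathbf B,\mathbf H$ in the weighted spaces, and that $\mathbf z_j(t)\rightharpoonup\mathbf z(t)$ for all $t$. Since $\operatorname{div}\mathbf z_j=0$, the $\mathbf z_j$ are bounded in $L^2(\mathbf H^1_{\rm loc})$. By the Aubin–Lions lemma, we may also assume $\mathbf z_j(s)\to\mathbf z(s)$ in $\mathbf L^2_{\rm loc}$ for a.a. $s$.

In case (i), clearly $\mathbf H=a\mathbf B$. In case (ii), we use the classical argument for layered media [19]. In a small box inside $D_i$, choose coordinates with $\mathbf d_i=\mathbf e_1$. Then

$$\partial_1B_{j,1}=-\partial_2B_{j,2}-\partial_3B_{j,3},\quad \partial_1H_{j,2}=\partial_2H_{j,1}-\partial_tz_{j,3},\quad \partial_1H_{j,3}=\partial_3H_{j,1}+\partial_tz_{j,2}.$$

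Integrate $B_{j,1}$, $H_{j,2}$ and $H_{j,3}$ against a test function of $(x_2,x_3,t)$. The resulting functions of $x_1$ are bounded in $H^1$, so they converge uniformly. Since $a_j$ depends only on $x_1$, we can pass to the limit in $H_{j,1}=a_jB_{j,1}$ and in $B_{j,k}=a_j^{-1}H_{j,k}$, $k=2,3$. This gives $H_1=m_+B_1$ and $B_k=m_-^{-1}H_k$. Hence $\mathbf H=a\mathbf B$ again.

In both cases, $\mathbf z$ solves (3.9) with $\mathbf z(-4)=\mathbf u$. For compactly supported $\chi$ and a.a. $s$, (3.10) gives

$$\limsup_j\|\chi\mathbf z_j(-1)\|^2\le\|\chi\mathbf z(s)\|^2+C_\chi|s+1|.$$

Letting $s\to-1$, we obtain $\mathbf z_j(-1)\to\mathbf z(-1)$ in $\mathbf L^2_{\rm loc}$. Finally,

$$\|M_{a_j}\mathbf u_j-M_a\mathbf u\|_{\mathbf X}^2=8\int_{\mathbb R^3} e^{-4|x|}|\mathbf z_j(-1)-\mathbf z(-1)|^2\,dx,$$

and the part of this integral over $|x|>R$ is $O(e^{-2R})$, uniformly in $j$. □

**Lemma 3.4.** *In each of the following classes there is a coefficient $a$ such that $M_a$ has an eigenvalue $\mu$ with $|\mu|>2^{3/2-2\delta}$.*

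(i) *$a=\big(\varepsilon+(\varepsilon^{-1}-\varepsilon)1_O\big)I$ with an open set $O\Subset\Sigma$.*

(ii) *$a=\mathcal F'(\operatorname{curl}\boldsymbol\eta)$ with a real divergence free $\boldsymbol\eta\in C_0^\infty(\Sigma)^3$. Here $\mathcal F\in C^1(\mathbb R^3)^3$ is any given law whose Jacobian is symmetric with eigenvalues in $[\underline\nu,\overline\nu]$ and satisfies $\mathcal F'(\mathbf 0)=\varepsilon I$ and $\mathcal F'(\mathbf s)\to\varepsilon^{-1}I$ as $|\mathbf s|\to\infty$.*

*Proof.* Isolated eigenvalues of finite multiplicity persist under small perturbations in norm [12, Chapter IV, §3]. Therefore the asserted property passes from $a$ to $a_j$, for large $j$, in both cases of Lemma 3.3.

We have $c_0\delta=2\varepsilon$. By Lemmas 3.1 and 3.2, $\mathbf H=A(x)\mathbf B$ with a measurable laminate-valued field $A$. By (3.1),

$$\mathbf z(x,t)=(-2t)^{-(3/2-\delta)/2}\,\mathbf Z\big(x/\sqrt{-2t}\big)$$

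solves (3.9) with $a=A(x/\sqrt{-2t})$. Thus $\mathbf z(\cdot,-4)$ is an eigenvector of $M_a$ with eigenvalue $2^{3/2-\delta}$. This coefficient is an almost everywhere limit of step functions of the type considered in Lemma 3.3(ii). Applying first part (i) and then part (ii) of that lemma proves (i).

For (ii), cover $O$ up to an arbitrarily small measure by finitely many disjoint cylinders $B_{r_i}(x_i)\times I_i\Subset O$. Let $O'$ be their union. In each cylinder, put

$$\boldsymbol\eta_0=\omega_i(t)\operatorname{curl}\Big(\exp\big(-1/(r_i^2-|x-x_i|^2)\big)\,\mathbf e_3\Big),$$

where the smooth function $\omega_i$ is nonzero exactly on $I_i$. Put $\boldsymbol\eta_0=\mathbf 0$ elsewhere. In each ball, $\operatorname{curl}\boldsymbol\eta_0(\cdot,t)$ is real analytic and not identically zero for $t\in I_i$. So $\operatorname{curl}\boldsymbol\eta_0\ne\mathbf 0$ a.e. in $O'$. Consequently,

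$$\mathcal F'(N\operatorname{curl}\boldsymbol\eta_0)\to\big(\varepsilon+(\varepsilon^{-1}-\varepsilon)1_{O'}\big)I\quad\text{a.e. as }N\to\infty.$$

Two more applications of Lemma 3.3(i) finish the proof. □

### 3.3. Localization

Let $a$ and $\mu$ be as in Lemma 3.4, and let $\mathbf u$ be an associated eigenvector. Choose $R$ such that $a=\varepsilon I$ outside a compact subset of $B_R\times(-4,-1)$. Extend $a$ to $-4<t<0$ by $a(x/2,t/4)=a(x,t)$, and set $a=\varepsilon I$ for $t>0$. Let $\boldsymbol\zeta$ solve (3.9) on $[-4,2]$ with $\boldsymbol\zeta(-4)=\mathbf u$.

**Lemma 3.5.** *We have $\operatorname{curl}\mathbf u\not\equiv\mathbf 0$ and*

$$\boldsymbol\zeta(x/2,t/4)=\mu\,\boldsymbol\zeta(x,t),\qquad-4\le t\le0. \tag{3.11}$$

*Moreover, there are complex divergence free fields $\mathbf h\in C_0^\infty(B_{4R}\times(-4,1))^3$ and $\mathbf z$ with the following properties.*

(i) *$\mathbf z$ is supported in $B_{4R}$ in space, vanishes for $t$ near $-4$, and is a weak solution of $\partial_t\mathbf z+\operatorname{curl}(a\operatorname{curl}\mathbf z)=\mathbf h$ for $-4<t<0$.*

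(ii) *$\mathbf z=\boldsymbol\zeta$ on $B_{2R}\times[-1,0]$, and $\mathbf h=\mathbf 0$ on $B_{2R}\times(-1,1)$.*

*Proof.* Both sides of (3.11) solve (3.9) with initial value $\mu\mathbf u$, so they coincide. If $\operatorname{curl}\mathbf u=\mathbf 0$, then $\mathbf u$ is harmonic and $\boldsymbol\zeta$ is stationary. In that case $\mathbf u(2^{-k}x)=\mu^k\mathbf u(x)$ for all $k$. Since $|\mu|>1$, this forces $\mathbf u=\mathbf 0$, a contradiction.

Where $a=\varepsilon I$, the field $\boldsymbol\zeta$ solves the heat equation. It is therefore smooth for $|x|>R$, $t>-4$, and on some strip $-4<t<t_1$ with $t_1<-1$. Choose $\chi\in C_0^\infty(B_{4R})$ equal to 1 near $\overline{B_{2R}}$. The function $\operatorname{div}(\chi\boldsymbol\zeta)=\nabla\chi\cdot\boldsymbol\zeta$ is smooth and has zero spatial mean. Bogovskii's operator [10, Section III.3] gives a smooth $\mathbf v$ with $\operatorname{div}\mathbf v=\nabla\chi\cdot\boldsymbol\zeta$, supported in a fixed compact subset of $B_{4R}\setminus\overline{B_{2R}}$.

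Set $\mathbf z=\omega_0(t)(\chi\boldsymbol\zeta-\mathbf v)$, where $\omega_0$ is smooth, vanishes near $-4$, and equals 1 for $t\ge(t_1-4)/2$. The field $\partial_t\mathbf z+\operatorname{curl}(a\operatorname{curl}\mathbf z)$ is smooth and equals $\omega_0'\boldsymbol\zeta$ in $B_{2R}$. We obtain $\mathbf h$ by multiplying it by a smooth function of $t$ that equals 1 for $t\le0$ and vanishes for $t\ge1/2$. □

The next result shows that the order $\kappa^{-1/2}$ in Lemma 2.2 is optimal, even for scalar coefficients with two values.

**Theorem 3.6.** *Let $0<\nu_1<\nu_0$ with $K=\nu_0/\nu_1\ge C_*^2$, and let $p=2+C_*K^{-1/2}$. There are a measurable function $a:Q\to\{\nu_1,\nu_0\}$ and a real divergence free $\mathbf h\in C_0^\infty(Q)^3$ such that the solution of (2.1) satisfies*

$$\operatorname{curl}\mathbf z\notin\mathbf L^p(Q),\qquad\mathbf z\notin L^\infty(0,T;\mathbf L^p(\Omega)).$$

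*Proof.* Apply Lemma 3.5 to the coefficient of Lemma 3.4(i). Choose $\varrho$ such that $\operatorname{curl}\boldsymbol\zeta\not\equiv\mathbf 0$ on $B_\varrho\times(-4,-1)$. For large $k$, we have $\mathbf z(x,t)=\mu^k\boldsymbol\zeta(2^kx,4^kt)$ on $B_{2^{-k}\varrho}\times(-4^{1-k},-4^{-k})$. On this set,

$$\iint|\operatorname{curl}\mathbf z|^p\gtrsim(2^{p-5}|\mu|^p)^k,\qquad \operatorname*{ess\,sup}_t\int|\mathbf z|^p\gtrsim(2^{-3}|\mu|^p)^k.$$

Both bounds tend to infinity, since $p=2+8\delta$ satisfies $p(\frac52-2\delta)>5$ and $p(\frac32-2\delta)>3$.

For each of the two spaces, the numbers $c\in\mathbb C$ for which $\operatorname{Re}(c\mathbf z)$ has the corresponding integrability form a proper real subspace. Choose $c$ outside both subspaces. A translation and a parabolic rescaling place $B_{4R}\times(-4,1)$ inside $Q$. □

## 4. Optimal control

As in [17], we consider the reduced functional

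$$\hat J(\mathbf f)=\frac{\lambda_T}2\|G(\mathbf f)(T)-\mathbf y_T\|^2+\frac{\lambda_Q}2\|G(\mathbf f)-\mathbf y_Q\|_Q^2+\frac{\lambda_f}2\|\mathbf f\|_Q^2$$

with nonnegative weights, $\mathbf y_T\in\mathcal H$ and $\mathbf y_Q\in\mathbf U_2$. It is continuously differentiable by Theorem 2.3. We write $\hat J_{\boldsymbol\psi}$ for the functional with target $\mathbf y_Q+\boldsymbol\psi$.

**Assumption 4.1.** In addition to Assumption 2.1, let $\mathbf y_0=\mathbf 0$. There is a ball $\omega\Subset\Omega$ in which $\nu=\nu(s)$ is independent of $x$, $\mathcal F\in C^2(\mathbb R^3)^3$, and $s\nu'(s)\to0$ as $s\to\infty$. With $\nu_1=\nu(0)$, the contrast $K=\nu_0/\nu_1$ satisfies $K\ge C_*^2$.

We keep the notation (3.8) and the normalization introduced there, which affects none of the statements below. In $\omega$, the law $\mathcal F$ then satisfies the hypotheses of Lemma 3.4(ii). We fix $\boldsymbol\eta$, $a$ and $\mu$ from that lemma, together with the associated objects of Section 3.3.

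### 4.1. Two sequences of controls

We let a linearized state concentrate through $n$ scales and reflect the coefficient in time. The adjoint state, running backward, then concentrates at the same point. A change of the control at the smallest scale acts on both fields. The first lemma provides such a change.

**Lemma 4.2.** *There is a real divergence free $\boldsymbol\xi\in C_0^\infty(\mathbb R^3\times(-4,4))^3$ with the following property. Let $\mathbf w$ and $\tilde{\mathbf w}$ solve (3.9) on $(-4,4)$ with initial value $\mathbf u$ and coefficients $\varepsilon I$ and $\tilde a=\mathcal F'(\operatorname{curl}\boldsymbol\xi)$, respectively. Then*

$$D:=\iint(\tilde a-\varepsilon I)\operatorname{curl}\tilde{\mathbf w}(x,t)\cdot\overline{\operatorname{curl}\mathbf w(x,-t)}\,dx\,dt\ne0.$$

*Proof.* The field $\mathbf g=\operatorname{curl}\mathbf w(\cdot,0)$ is the convolution of $\operatorname{curl}\mathbf u$ with a Gaussian. By uniqueness for the two-sided Laplace transform, this convolution is injective on distributions of exponential growth. Hence $\mathbf g\not\equiv\mathbf 0$.

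Choose a real divergence free $\boldsymbol\xi_0\in C_0^\infty(\mathbb R^3)^3$ whose curl is nonzero at a point where $\mathbf g\ne\mathbf 0$. Choose also $0\not\equiv\omega_1\in C_0^\infty(-1,1)$. As $N\to\infty$,

$$D_0:=\iint\big(\mathcal F'(N\omega_1(s)\operatorname{curl}\boldsymbol\xi_0)-\varepsilon I\big)\mathbf g\cdot\bar{\mathbf g}\,dx\,ds\ \to\ (\varepsilon^{-1}-\varepsilon)\,|\{\omega_1\ne0\}|\int_{\{\operatorname{curl}\boldsymbol\xi_0\ne\mathbf 0\}}|\mathbf g|^2\,dx.$$

The limit is positive. Fix $N$ with $D_0>0$, and set $\boldsymbol\xi=N\omega_1(t/d)\boldsymbol\xi_0(x)$ for small $d>0$. The difference $\mathbf v=\tilde{\mathbf w}-\mathbf w$ vanishes for $t\le-d$ and solves

$$\partial_t\mathbf v+\operatorname{curl}(\tilde a\operatorname{curl}\mathbf v)=-\operatorname{curl}\big((\tilde a-\varepsilon I)\operatorname{curl}\mathbf w\big).$$

Since $\mathcal F\in C^2$, the right-hand side is bounded in $\mathbf L^2(\mathbb R^3)$, uniformly in $t$ and $d$. The energy estimate gives $\|\mathbf v(t)\|\lesssim d$ for $|t|\le d$, and then $\int_{-d}^d\|\operatorname{curl}\mathbf v\|^2\lesssim d^2$. It follows that $D=dD_0+O(d^{3/2})$, which is nonzero for small $d$. □

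**Lemma 4.3.** *Let Assumption 4.1 hold, and let $2\le q<5$, $\tau\in(0,T)$ and $\varrho>0$. There are real divergence free $\mathbf h,\boldsymbol\psi\in C_0^\infty(\omega\times(0,\tau))^3$ and controls $\mathbf f_n,\tilde{\mathbf f}_n$, supported in $\omega\times(0,\tau)$ and of norm at most $\varrho$ in $\mathbf U_q$, such that for infinitely many $n$*

$$\|\tilde{\mathbf f}_n-\mathbf f_n\|_Q\lesssim2^{-3n/2},\qquad\big|\big((G'(\tilde{\mathbf f}_n)-G'(\mathbf f_n))\mathbf h,\boldsymbol\psi\big)_Q\big|\gtrsim2^{-4\delta n}. \tag{4.1}$$

*The constants are independent of $n$.*

*Proof.* *Step 1: The controls.* Put $\mathcal P(\mathbf y)=\partial_t\mathbf y+\operatorname{curl}\mathcal F(\operatorname{curl}\mathbf y)$. The scaling $\mathbf y^\rho(x,t)=\rho\,\mathbf y(x/\rho,t/\rho^2)$ preserves the values of the curl, and

$$\|\mathcal P(\mathbf y^\rho)\|_{\mathbf L^q}=\rho^{5/q-1}\|\mathcal P(\mathbf y)\|_{\mathbf L^q}. \tag{4.2}$$

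Let $x_0$ be the center of $\omega$. For small $\rho$, we work in the coordinates $(x-x_0)/\rho$ and $t/\rho^2-5$. In these coordinates, the initial time is $-5$, and $\omega\times(0,\tau)$ contains the closure of $B_{4R}\times(-4,4)$. It suffices to construct controls whose $\mathbf L^q$-norms in the new coordinates are bounded independently of $n$ and $\rho$. By (4.2), their original norms are then at most $\varrho$ if $\rho$ is small.

For large $n$, define

$$\mathbf y_n(x,t)=\sum_{k=0}^{n-1}2^{-k}\big(\boldsymbol\eta(2^kx,4^kt)+\boldsymbol\eta(2^kx,-4^kt)\big),$$

$$\tilde{\mathbf y}_n(x,t)=\mathbf y_n(x,t)+2^{-n}\boldsymbol\xi(2^nx,4^nt).$$

Let $\mathbf f_n=\mathcal P(\mathbf y_n)$ and $\tilde{\mathbf f}_n=\mathcal P(\tilde{\mathbf y}_n)$. These controls are divergence free, and their states are $\mathbf y_n$ and $\tilde{\mathbf y}_n$. All summands have disjoint supports in time. Since $q<5$, (4.2) gives the required uniform bound in $\mathbf L^q$. With exponent 2, it gives the first estimate in (4.1).

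*Step 2: An identity.* Take the complex field $\mathbf h$ from Lemma 3.5 and set $\boldsymbol\psi(x,t)=\overline{\mathbf h(x,-t)}$. Let $a_n$ and $\tilde a_n$ be the linearized coefficients at $\mathbf y_n$ and $\tilde{\mathbf y}_n$. Put $\mathbf z_n=S_{a_n}\mathbf h$ and $\tilde{\mathbf z}_n=S_{\tilde a_n}\mathbf h$.

For $-4<t<-4^{1-n}$, both coefficients agree with $a$ in $B_{4R}$. By uniqueness, $\mathbf z_n=\tilde{\mathbf z}_n=\mathbf z$ during this time. Since $a_n$ is even in $t$ on $(-4,4)$, the field $\boldsymbol\varphi(x,t)=\overline{\mathbf z_n(x,-t)}$ solves

$$-\partial_t\boldsymbol\varphi+\operatorname{curl}(a_n\operatorname{curl}\boldsymbol\varphi)=\boldsymbol\psi,\qquad\boldsymbol\varphi(4)=\mathbf 0.$$

Testing with $\tilde{\mathbf z}_n-\mathbf z_n$ yields

$$\Delta_n:=\iint(\tilde{\mathbf z}_n-\mathbf z_n)\cdot\boldsymbol\psi=-\iint(\tilde a_n-a_n)\operatorname{curl}\tilde{\mathbf z}_n\cdot\operatorname{curl}\boldsymbol\varphi.$$

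Set $\mathbf w_n(x,t)=\mu^{-n}\mathbf z_n(2^{-n}x,4^{-n}t)$ for $|t|\le4$, and define $\tilde{\mathbf w}_n$ in the same way from $\tilde{\mathbf z}_n$. A change of variables gives

$$\Delta_n=-\Big(\frac{|\mu|^2}{8}\Big)^n\iint(\tilde a-\varepsilon I)\operatorname{curl}\tilde{\mathbf w}_n(x,t)\cdot\overline{\operatorname{curl}\mathbf w_n(x,-t)}\,dx\,dt. \tag{4.3}$$

*Step 3: Passage to the limit.* Put $\ell=2^{n+1}R$. By Lemma 3.5, $\mathbf v=\tilde{\mathbf w}_n-\tilde{\mathbf w}$ solves (3.9) with coefficient $\tilde a$ in $B_\ell\times(-4,4)$, and $\mathbf v(-4)=\mathbf 0$ in $B_\ell$. The energy bound for $\tilde{\mathbf z}_n$ and the bound for $\tilde{\mathbf w}$ in $\mathbf X$ give

$$\sup_t\|\mathbf v(t)\|^2_{\mathbf L^2(B_\ell)}\lesssim8^n+e^{2\ell}.$$

Apply (3.10) with $\chi=e^{-2|x|}\min\{1,(\ell-|x|)_+\}$, which satisfies $|\nabla\chi|\le2\chi+Ce^{-2\ell}1_{B_\ell}$. By Gronwall's lemma,

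$$\int_{-4}^4\|\chi\operatorname{curl}\mathbf v\|^2\,dt\lesssim e^{-4\ell}(8^n+e^{2\ell})\to0.$$

The same argument applies to $\mathbf w_n-\mathbf w$. Since $\tilde a-\varepsilon I$ has compact support, the integral in (4.3) tends to $D\ne0$. As $|\mu|^2/8>2^{-4\delta}$, we obtain $|\Delta_n|\gtrsim2^{-4\delta n}$ for all large $n$.

Finally, $\Delta_n$ is bilinear in $(\mathbf h,\boldsymbol\psi)$. Hence one of the four pairs of real and imaginary parts satisfies the same lower bound for infinitely many $n$. □

### 4.2. Generic loss of smoothness

Let $\mathcal D$ be the Fréchet space of real divergence free fields in $C^\infty(\mathbb R^4)^3$ with support in $\overline\omega\times[0,T]$. A set is called *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.4.** *Let Assumption 4.1 hold, and let $\lambda_Q>0$, $2\le q<5$ and $\alpha_*=C_*K^{-1/2}$. For every pair $(\mathbf h,\boldsymbol\psi)$ in a residual subset of $\mathcal D\times\mathcal D$, the controls $\mathbf f$ satisfying*

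$$\limsup_{s\to0}\frac{\big|\hat J_{\boldsymbol\psi}(\mathbf f+s\mathbf h)-\hat J_{\boldsymbol\psi}(\mathbf f)-s\hat J_{\boldsymbol\psi}'(\mathbf f)\mathbf h\big|}{|s|^{1+\alpha_*}}=\infty \tag{4.4}$$

*form a residual subset of $\mathbf U_q$. At each of these controls, $s\mapsto\hat J_{\boldsymbol\psi}(\mathbf f+s\mathbf h)$ has no second derivative at $s=0$.*

*Proof.* For $m\in\mathbb N$, let $\mathcal E_m$ be the set of triples $(\mathbf f,\mathbf h,\boldsymbol\psi)\in\mathbf U_q\times\mathcal D\times\mathcal D$ for which the quotient in (4.4) is at most $m$ whenever $0<|s|\le1/m$. By Theorem 2.3, $\mathcal E_m$ is closed. We show that its interior is empty.

Suppose that $(\mathbf f_0,\mathbf h_0,\boldsymbol\psi_0)$ is an interior point. By density, we may assume that $\mathbf f_0$ and $\mathbf h_0$ vanish for $t<\tau$, with some $\tau\in(0,T)$. Apply Lemma 4.3 with this $\tau$ and a sufficiently small $\varrho$, and then choose $c>0$ small. For all $n$ under consideration, the four triples

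$$(\mathbf f_0+\mathbf f_n,\ \mathbf h_0+c\mathbf h,\ \boldsymbol\psi_0\pm c\boldsymbol\psi),\qquad(\mathbf f_0+\tilde{\mathbf f}_n,\ \mathbf h_0+c\mathbf h,\ \boldsymbol\psi_0\pm c\boldsymbol\psi)$$

belong to $\mathcal E_m$. Denote the associated functions of $s$ by $j_\pm$ and $\tilde j_\pm$.

The reduced functionals are Lipschitz continuous on bounded subsets of $\mathbf U_2$. So (4.1) gives $|j_\pm(s)-\tilde j_\pm(s)|\lesssim2^{-3n/2}$ for $|s|\le1$. The definition of $\mathcal E_m$ then implies

$$|j_\pm'(0)-\tilde j_\pm'(0)|\lesssim s^{-1}2^{-3n/2}+s^{\alpha_*},\qquad0<s\le1/m.$$

For large $n$, we may take $s=2^{-3n/4}$. Since $\alpha_*=8\delta\le1$, we find

$$|j_\pm'(0)-\tilde j_\pm'(0)|\lesssim2^{-6\delta n}. \tag{4.5}$$

On the other hand, $\hat J_{\boldsymbol\psi_0-c\boldsymbol\psi}(\mathbf f)-\hat J_{\boldsymbol\psi_0+c\boldsymbol\psi}(\mathbf f)$ equals $2c\lambda_Q(G(\mathbf f),\boldsymbol\psi)_Q$ up to a constant. Since $\boldsymbol\psi$ is supported in $t<\tau$, this pairing does not depend on the control after time $\tau$. Therefore

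$$(\tilde j_-'-j_-')(0)-(\tilde j_+'-j_+')(0)=2c^2\lambda_Q\big((G'(\tilde{\mathbf f}_n)-G'(\mathbf f_n))\mathbf h,\boldsymbol\psi\big)_Q.$$

By (4.1), the modulus of the right-hand side is $\gtrsim2^{-4\delta n}$ for infinitely many $n$. This contradicts (4.5).

Thus (4.4) holds for a residual set of triples. The spaces are separable and completely metrizable. By the Kuratowski–Ulam theorem [13, Theorem 8.41], this set has a residual section in $\mathbf U_q$ for a residual set of pairs $(\mathbf h,\boldsymbol\psi)$. The last claim follows from $\alpha_*\le1$. □

**Corollary 4.5.** *Let Assumption 4.1 hold and let $2\le q<5$. There is no nonempty open subset of $\mathbf U_q$ on which*

$$G':\mathbf U_q\to\mathcal L(\mathbf U_q,\mathbf L^2(Q))$$

*is Hölder continuous with exponent $C_*K^{-1/2}$.*

*Proof.* Otherwise, take $\lambda_Q=1$ and $\lambda_T=\lambda_f=0$. All derivatives $\hat J_{\boldsymbol\psi}'$ would be Hölder continuous with this exponent on a common ball. By Baire's theorem, that ball contains a control satisfying (4.4), which is impossible. □

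We close with two particular cases, both with $\mathbf y_0=\mathbf 0$.

**Case (i): A rational curve.** Let

$$\nu(s)=\nu_0-\frac{\nu_0-\nu_1}{1+s^2}\quad\text{in }\Omega,\qquad K=\frac{\nu_0}{\nu_1}\ge C_*^2.$$

The law $\mathcal F$ is real analytic with bounded second derivatives. We have $(s\nu(s))'=\nu_0-(\nu_0-\nu_1)(1-s^2)(1+s^2)^{-2}$. Hence Assumptions 2.1 and 4.1 hold with $\underline\nu=\nu_1$ and $\overline\nu=\frac98\nu_0$.

Let $\alpha(K,q)$ be the supremum of the exponents for which $G'$, with values in $\mathcal L(\mathbf U_q,\mathbf W(0,T))$, is Hölder continuous on some ball of $\mathbf U_q$. Theorem 2.3 and Corollary 4.5 give

$$\frac{2\sqrt2}{3}\,\frac{c_\Omega}{\sqrt K}\ \le\ \alpha(K,q)\ \le\ \frac{C_*}{\sqrt K},\qquad2\le q<5.$$

**Case (ii): Controls in $\mathbf U_q$ with $q>5$.** Let Assumption 2.1 hold, let $\partial\Omega$ be smooth, and let $\mathcal F$ be independent of $x$ and of class $C^\infty$. Then $G:\mathbf U_q\to\mathbf W(0,T)$ is of class $C^\infty$ near $\mathbf 0$, for every contrast.

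Indeed, let $\mathbf Y$ be the space of divergence free fields in $W^{2,1}_q(Q)^3$ with zero tangential trace and zero initial value. Since $q>5$, the curl maps $\mathbf Y$ continuously into $C(\overline Q)^3$. So $\mathbf y\mapsto\sigma\partial_t\mathbf y+\operatorname{curl}\mathcal F(\operatorname{curl}\mathbf y)$ is a $C^\infty$-mapping from $\mathbf Y$ to $\mathbf U_q$. Its derivative at $\mathbf 0$ is $\sigma\partial_t-\nu(0)\Delta$.

For every right-hand side in $\mathbf L^q(Q)$, the heat system with zero initial value and boundary conditions $\mathbf y\times\mathbf n=\mathbf 0$, $\operatorname{div}\mathbf y=0$ has a unique solution in $W^{2,1}_q(Q)^3$ [18]. If the right-hand side is divergence free, then $\operatorname{div}\mathbf y$ solves the homogeneous Dirichlet problem for the heat equation and vanishes. The derivative is thus an isomorphism from $\mathbf Y$ onto $\mathbf U_q$, and the inverse function theorem applies. In particular, the bound 5 in Theorem 4.4 and Corollary 4.5 cannot be raised.

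**Remark 4.6.** Only the order of the exponent is determined, and the constants $c_\Omega$ and $C_*$ have not been optimized. The case $q=5$, and large controls for $q>5$, remain open. Theorem 4.4 concerns generic controls and does not assert that (4.4) holds at a minimizer. It shows that, under its assumptions, a second-order theory cannot rest on twice differentiability of the reduced functional in a neighborhood in $\mathbf U_q$, $q<5$.
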